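# One-Layer Transformers with Chain-of-Thought Provably Learn the Optimal Nearest Neighbor Rule from Labels Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain-of-thought (CoT) lets a transformer spend extra computation on a prompt. We ask whether ordinary training puts this computation to use, and how much data it is worth. We answer both questions for in-context nonparametric classification with a one-layer softmax transformer. Wu and Cao (2026) showed that this model learns to imitate the $K$-nearest-neighbor ($K$-NN) rule in $K$ steps when an intermediate state is supervised. We remove the teacher: the model takes $T$ reasoning steps, and its attention matrix is trained only to predict the noisy label of the query. We first determine the exact asymptotic risk of the best attention matrix for direct inference. We then prove that, for every $T\ge2$, gradient descent from zero initialization finds a masking mechanism with strictly smaller risk in polynomial time. With a number of steps independent of the context length, the trained model comes arbitrarily close to the optimal weighted nearest neighbor rule, and so outperforms the $K$-NN average for every $K$. In dimension $d$, direct inference needs $\Theta((e/2)^{d/2}/\sqrt d)$ times as many examples to match it. For fixed $T$, the corresponding factor tends to exactly $T^2$ as $d$ grows.

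## 1 Introduction

Intermediate reasoning steps enlarge the class of functions that a transformer can express (Feng et al., 2023; Merrill and Sabharwal, 2024). In several models, gradient descent provably learns such steps from demonstrations (Huang et al., 2025; Wu and Cao, 2026). The algorithm is then chosen by whoever writes the demonstrations. It is less clear which algorithm a transformer chooses when it is only asked to predict well.

Nearest neighbor prediction is a natural test case. Li et al. (2024) proved that one attention layer learns the 1-NN rule. Wu and Cao (2026) proved that one forward pass cannot reproduce $K$-NN for odd $K>1$, whereas CoT can. In their construction, each step retrieves one neighbor and records its position, which masks it in later steps. They also proved that gradient descent finds this construction in the limit of infinite training time, provided the target contains the label and position of the nearest neighbor.

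Two questions remain. First, the position record is supplied by the teacher, so the result does not say whether masking would emerge on its own. Second, failing to imitate $K$-NN need not be a statistical handicap, because a single softmax head is already a good kernel smoother. We show that masking does emerge from label prediction, and we compute its statistical value.

**Contributions.** We use the architecture of Wu and Cao, with their frozen value matrix divided by the number of steps $T$. All results concern large context lengths $N$.

- We determine the asymptotic risk of direct inference, optimized over all attention matrices (Proposition 3.3).
- We prove that gradient descent on the final prediction loss, started at zero, learns to mask and beats this benchmark for every $T\ge2$ after polynomially many iterations (Theorem 5.1). No intermediate target, nearest neighbor teacher or curriculum is used.
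- For a large constant $T$, the trained model is nearly optimal among all local averaging rules, and its weights approach those of the optimal weighted nearest neighbor rule. It averages over $\Theta(N^{4/(d+3)})$ neighbors in a constant number of steps.
- We obtain sharp exchange rates between reasoning and data. In high dimension, $T$ steps are worth a factor $T^2$ in the number of examples. As $T$ grows with $d$ fixed, the factor tends to an explicit ceiling that is exponential in $d$.

**Notation.** We write $x_+=\max(x,0)$ and use $\|\cdot\|$ for the Euclidean or spectral norm. Unless stated otherwise, asymptotic notation refers to $N\to\infty$, and $C$ denotes a positive constant that is independent of $N$ and may change between occurrences.

## 2 Related Work

**In-context nonparametric learning.** Collins et al. (2024) showed that the best softmax attention window adapts to the smoothness and noise of the tasks. Kim et al. (2024), Ching et al. (2026) and Anato et al. (2026) proved minimax or nearly minimax rates for transformers that minimize an empirical risk. We follow the gradient descent trajectory and identify the leading constant of the risk, which is where the exponential effect of CoT appears.

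**Learning to reason.** Gatmiry et al. (2024) and Huang et al. (2025) showed that linear attention with loops or CoT learns multi-step gradient descent. Xue et al. (2026) characterized outcome-supervised minimizers in a related linear model, and Takanami and Pehlevan (2026) studied test-time scaling of CoT in in-context learning. Ran-Milo et al. (2026) proved that outcome rewards can produce reasoning under suitable training distributions. The closest work is Wu and Cao (2026). We take from it the architecture, the idea of masking through positional encodings, and the symmetry argument in Lemma 6.1.

**Optimal weights and sparse attention.** The optimality of the truncated parabolic kernel goes back to Epanechnikov (1969), and its efficiency relative to the Gaussian kernel is classical. Samworth (2012) derived the corresponding optimal nearest neighbor weights. Santos et al. (2026) obtain this kernel by replacing softmax with sparsemax. Penalizing accumulated attention is known as coverage (See et al., 2017), and Plötz and Roth (2018) relax $K$-NN by repeated softmax selection. In our setting, nobody designs the kernel or the penalty: training produces both from ordinary softmax attention.

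## 3 Preliminaries

We define the prediction problem and its optimal local averaging rule. We then introduce the transformer and determine the limit of direct inference.

### 3.1 In-Context Classification and Nearest Neighbor Rules

Fix $d\ge2$ and put $s=(d-1)/2$. Let $P_l$ be the degree-$l$ Gegenbauer polynomial of $\mathbb S^{d-1}$ with $P_l(1)=1$, and let $\lambda_l=P_l'(1)=l(l+d-2)/(d-1)$.

**Assumption 3.1 (Training distribution).** The inputs $\mathbf x_1,\dots,\mathbf x_N,\mathbf x_q$ are independent and uniform on $\mathbb S^{d-1}$. The task is an independent random continuous function $f:\mathbb S^{d-1}\to[-1,1]$, whose law is invariant under $f\mapsto-f$ and under orthogonal changes of variable. Given $f$ and the inputs, the labels $y_1,\dots,y_N,y_q\in\{\pm1\}$ are independent, and each has mean equal to $f$ at its input. By Schoenberg (1942),
$$\mathbb E[f(\mathbf x)f(\mathbf x')]=\sum_{l\ge0}\omega_lP_l(\mathbf x^\top\mathbf x'),\qquad \omega_l\ge0 .$$
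We assume $\omega_1>0$, $\ \sigma^2:=1-\sum_l\omega_l>0$, and $A:=\sum_l\omega_l\lambda_l^2<\infty$.

The last condition says that $f$ has two derivatives in mean square. The assumption covers logistic models with an isotropic Gaussian parameter, as well as infinite-dimensional priors. The risk of a prediction $\hat y$ is
$$R=\mathbb E(\hat y-f(\mathbf x_q))^2=\mathbb E(\hat y-y_q)^2-\sigma^2 .$$

Let $r_i=1-\mathbf x_i^\top\mathbf x_q=\|\mathbf x_i-\mathbf x_q\|^2/2$. Its density is $\kappa\,r^{s-1}(1-r/2)^{s-1}/\Gamma(s)$ for a constant $\kappa$ depending on $d$. Define a scale $h$ and a neighbor count $k$ by
$$k=\kappa Nh^s,\qquad Ah^2=\sigma^2/k .$$
Then $h\propto N^{-2/(d+3)}$ and $k\propto N^{4/(d+3)}$. We work with the **normalized risk** $\mathcal R=kR/\sigma^2$.

A *local averaging rule* predicts $\hat y=\sum_iw_iy_i$, where $w_i\ge0$ and $\sum_iw_i\le1$. The weights may depend arbitrarily on the inputs and on independent randomness. This class contains all nearest neighbor averages and kernel smoothers with nonnegative weights. Put
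$$\theta=\Big(\frac{\Gamma(s+3)}s\Big)^{\frac1{s+2}},\quad M_*=\frac{s\theta}{s+2},\quad g_*(\rho)=M_*(\theta-\rho)_+,\quad w_i^*=\frac{g_*(r_i/h)}k,\quad F_{\rm opt}=M_*\theta .$$
The weights $\mathbf w^*$ have the Epanechnikov–Samworth profile. We need the following stable form of its classical optimality.

**Proposition 3.2.** Under Assumption 3.1, uniformly over local averaging rules,
$$\mathcal R\ge F_{\rm opt}+k\,\mathbb E\|\mathbf w-\mathbf w^*\|^2-o(1),$$
and $k\,\mathbb E\|\mathbf w^*\|^2\to2F_{\rm opt}/(s+2)$. Moreover, there is $\delta_d>0$ such that the $K$-NN average has $\mathcal R\ge F_{\rm opt}+\delta_d-o(1)$, uniformly in $K$.

The proof is in Appendix A.

### 3.2 Transformer Architecture

**Embedding.** Let $\mathbf p_1,\dots,\mathbf p_{N+1}$ be the columns of an independent, uniformly random signed permutation matrix. The input is
$$\mathbf Z^{(0)}=\begin{bmatrix}\mathbf x_1&\cdots&\mathbf x_N&\mathbf x_q\\ y_1&\cdots&y_N&0\\ \mathbf p_1&\cdots&\mathbf p_N&\mathbf p_{N+1}\end{bmatrix}.$$

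**One-layer transformer.** For a model that takes $T$ steps,
$$\mathrm{TF}(\mathbf Z)=\mathbf Z+\mathbf V\mathbf Z\,\mathrm{softmax}(\mathbf Z^\top\mathbf W\mathbf Z),\qquad \mathbf V=\tfrac1T\,\mathrm{diag}(\mathbf 0_{d\times d},1,\mathbf I_{N+1}),$$
where softmax acts on columns. Direct inference is the case $T=1$, with prediction $\hat y=\mathrm{TF}(\mathbf Z^{(0)})_{d+1,-1}$. Define
$$F_{\rm dir}=\min_{a>0}\big\{s^2/a^2+(a/2)^s\big\},$$
and let $a_{\rm dir}=(s2^{s+1})^{1/(s+2)}$ be the minimizer.

**Proposition 3.3.** Under Assumption 3.1, direct inference satisfies $\inf_{\mathbf W}\mathcal R\to F_{\rm dir}$. The infimum is over all matrices, including those whose logits depend on labels and positions.

The proof is in Appendix B. Since $\sigma^2/k\propto N^{-4/(d+3)}$, we define the **efficiency** of a predictor by
$$\mathrm{Eff}=(F_{\rm dir}/\mathcal R)^{(d+3)/4}.$$
To match a predictor that uses $N$ examples, the best direct model needs asymptotically $\mathrm{Eff}\cdot N$ examples. The level $F_{\rm opt}$ corresponds to the efficiency
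$$E_d=\frac{(s+2)^{s+1}}{2^{s+1}\Gamma(s+2)}=\Theta\Big(\frac{(e/2)^{d/2}}{\sqrt d}\Big)\quad\text{as }d\to\infty .$$
For example, $E_{21}\approx9$, $E_{51}\approx600$ and $E_{101}\approx9\times10^5$.

## 4 Construction of Transformers

**Prediction with CoT.** Let $\mathbf q^{(0)}$ be the last column of $\mathbf Z^{(0)}$. For $j=0,\dots,T-1$, set
$$\mathbf q^{(j+1)}=\mathrm{TF}(\mathbf Z^{(j)})_{:,-1},\qquad \mathbf Z^{(j+1)}=[\mathbf Z^{(j)},\mathbf q^{(j+1)}].$$
The prediction is $\hat y=\mathbf q^{(T)}_{d+1}$. The query and all generated tokens remain visible to attention.

Consider the matrices
$$\mathbf W=\mathrm{diag}(\alpha\mathbf I_d,0,\beta\mathbf I_{N+1}),\qquad \alpha=a/h,\quad\beta=-ck. \tag{1}$$
Each defines a local averaging rule (Appendix C.2). The parameter $a$ is the sharpness of attention, and $c$ is the strength of masking. Let $\nu(d\rho)=\rho^{s-1}d\rho/\Gamma(s)$ on $[0,\infty)$, and define
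$$g_0=0,\qquad g_{j+1}(\rho)=g_j(\rho)+\frac1T\,\frac{e^{-a\rho-cg_j(\rho)}}{\int e^{-a\rho-cg_j}\,d\nu}, \tag{2}$$
$$M=\int\rho\,g_T\,d\nu,\qquad V=\int g_T^2\,d\nu,\qquad F_T(a,c)=M^2+V .$$
The two terms are the squared bias and the variance. The function $F_T$ does not depend on the prior, and $F_T(a,0)=s^2/a^2+(a/2)^s$.

**Theorem 4.1.** Under Assumption 3.1, for fixed $T\ge1$, $a>0$ and $c\ge0$, the transformer (1) satisfies $\mathcal R\to F_T(a,c)$. For $c>0$, as $T\to\infty$,
$$g_T(\rho)\to g_\infty(\rho)=\tfrac1c\log(1+e^{u-a\rho}), \tag{3}$$
where $u$ is determined by $\int g_\infty\,d\nu=1$. The limit $F_\infty$ of $F_T$ has infimum $F_{\rm opt}$.

The first claim is proved in Appendix C.3, and the others in Appendix E.2.

**Key intuition.** One softmax step gives weights proportional to $e^{-a\rho}$. In high dimension, their variance is dominated by a few very close points that receive too much weight. Under (2), every point is penalized by the weight it has already received, so close points saturate and attention moves outward. The accumulated weight is the softplus function (3). As $a$ and $c$ grow together, it becomes the optimal ramp $g_*$.

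## 5 Training Dynamics and Generalization of Transformers

We now show that gradient descent finds this mechanism.

**Training.** The loss is $\mathcal L(\mathbf W)=\mathbb E(\hat y-y_q)^2$, differentiated through the model's own $T$-step rollout. We freeze $\mathbf V$, and we hold the single label–label entry $\mathbf W_{d+1,d+1}$ at zero. All other entries follow
$$\mathbf W^{(0)}=\mathbf 0,\qquad\mathbf W^{(t+1)}=\mathbf W^{(t)}-\eta\nabla\mathcal L(\mathbf W^{(t)}).$$

**Theorem 5.1.** Suppose Assumption 3.1 holds, and fix $\eta,\varepsilon>0$. In each case below there are $C$ and $N_0$ such that the conclusion holds for all $N\ge N_0$ and all $t\ge CN^{1+12/(d+3)}$.

1. **(Reasoning always helps.)** For every $d\ge2$ and $T\ge2$, we have $\mathrm{Eff}(\mathbf W^{(t)})\ge1+\delta$, where $\delta=\delta(d,T)>0$.
2. **(The optimal rule emerges.)** For every $d\ge2$ and $T\ge T_0(d,\varepsilon)$,
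$$\mathcal R(\mathbf W^{(t)})\le F_{\rm opt}+\varepsilon,\qquad \mathbb E\|\mathbf w-\mathbf w^*\|^2\le\varepsilon\,\mathbb E\|\mathbf w^*\|^2,\qquad|\mathrm{Eff}(\mathbf W^{(t)})-E_d|\le\varepsilon .$$
3. **(Quadratic exchange rate.)** For every $T\ge2$ and $d\ge d_0(T,\varepsilon)$,
$$|\mathrm{Eff}(\mathbf W^{(t)})-T^2|\le\varepsilon .$$

In all cases, $\mathbf W^{(t)}$ has the form (1), with $\alpha^{(t)}=\Theta(N^{2/(d+3)})$ and $-\beta^{(t)}=\Theta(N^{4/(d+3)})$ both positive.

The loss never refers to positions, and the sign of $\beta$ is unconstrained. Masking is learned because it improves the tradeoff between bias and variance. By Proposition 3.2, for small $\varepsilon$ the model in part 2 has smaller risk than the $K$-NN average with the best choice of $K$. The learned mechanism also differs from that of Wu and Cao. Theirs retrieves one point per step and has $\beta/\alpha\to-2$. Here every step reweights $\Theta(k)$ points, and $\beta/\alpha\to-\infty$ as $N$ grows.

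**Testing.** The trained model also works outside the training distribution.

**Corollary 5.2.** Take any trained model from Theorem 5.1. Fix $\mathbf x_q$ and a twice continuously differentiable $f:\mathbb S^{d-1}\to[-1,1]$. Draw $N$ independent examples whose inputs have a positive Lipschitz density and whose $\pm1$ labels have conditional mean $f$. Then
$$\mathbb E(\hat y-f(\mathbf x_q))^2=O(N^{-4/(d+3)}).$$

This is the minimax rate for twice differentiable functions of $d-1$ variables (Stone, 1980). The proof is in Appendix C.4.

## 6 Proof Sketch

We state four lemmas, proved in Appendices C–E, and deduce Theorem 5.1. The first reduces training to two scalars.

**Lemma 6.1.** Every iterate has the form $\mathrm{diag}(\alpha\mathbf I_d,0,\beta\mathbf I_{N+1})$, and the updates are
$$\alpha\leftarrow\alpha-\frac\eta d\,\partial_\alpha R,\qquad\beta\leftarrow\beta-\frac\eta{N+1}\,\partial_\beta R .$$

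The second compares the true gradient with that of $F_T$. The comparison in $c$ is one-sided. Attention to the query and the generated tokens contributes a large term to this derivative, but the term favors masking.

**Lemma 6.2.** Fix $T\ge1$.

(i) Fix $0<a_0<a_{\rm dir}$. For large $N$, all $0\le\alpha\le a_0/h$ and all $|\beta|\le1$,
$$-C\le\partial_\alpha R\le-C^{-1}(1+\alpha)^{-3},\qquad|\partial_\beta R|\le C(1+\alpha)^{-2}.$$

(ii) Uniformly over $(a,c)$ in a compact subset of $(0,\infty)\times\mathbb R$ with $c\ge-1/k$,
$$\mathcal R=F_T+o(1),\qquad\partial_a\mathcal R=\partial_aF_T+o(1),\qquad-C/h\le\partial_c\mathcal R\le\partial_cF_T+o(1),$$
and $\|\nabla^2_{\alpha,\beta}R\|=O(h^2)$.

The parameter $a$ moves much faster than $c$. What matters is therefore the sign of $\partial_cF_T$ at points where $a$ is in equilibrium.

**Definition 6.3.** Let $\Phi<F_{\rm dir}$. A box $[a_1,a_2]\times[0,\bar c]$ with $0<a_1<a_{\rm dir}<a_2$ and $\bar c>0$ is a *channel to level $\Phi$* for $F_T$ if:

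- (C1) $F_T>F_{\rm dir}$ on the sides $a=a_1$ and $a=a_2$;
- (C2) $\partial_cF_T<0$ at every point of the box where $\partial_aF_T=0$;
- (C3) $F_T\le\Phi$ at every point of the top side $c=\bar c$ where $\partial_aF_T=0$.

**Lemma 6.4.** Suppose $T\ge2$ and $F_T$ has a channel to level $\Phi$. Fix $\varepsilon>0$. For large $N$ and all $t\ge CNk^3$, we have $\mathcal R(\mathbf W^{(t)})\le\Phi+\varepsilon$, and $(a^{(t)},c^{(t)})$ lies in a fixed compact subset of $(0,\infty)^2$.

The last lemma rules out spurious equilibria.

**Lemma 6.5.**

1. For every $d\ge2$ and $T\ge2$, $F_T$ has a channel to some level below $F_{\rm dir}$.
2. For every $d\ge2$, every small $\varepsilon>0$ and all large $T$, $F_T$ has a channel to level $F_{\rm opt}+\varepsilon$.
3. Fix $T\ge2$. For all large $d$, $F_T$ has a channel to a level $\Phi_d$ with $(F_{\rm dir}/\Phi_d)^{(d+3)/4}\to T^2$ as $d\to\infty$. Also, for all large $d$, $F_T\ge T^{-8/(d+3)}F_{\rm dir}$ on $\{a>0,\ c\ge0\}$.

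Part 2 rests on a sign-change argument: at equal bias, stronger masking always gives smaller variance. Part 3 uses a separation of scales. In high dimension, the weight sits near $a\rho=s$, while the variance comes from points near $a\rho=s/2$. Masking confines the latter points to the first step, which divides their weights by $T$ and the variance by $T^2$. The bias barely changes.

*Proof of Theorem 5.1.* We have $Nk^3=\Theta(N^{1+12/(d+3)})$. Lemmas 6.1, 6.4 and 6.5 give the form and size of the parameters and the three upper bounds on $\mathcal R$, after decreasing $\varepsilon$ as needed. Proposition 3.2 gives the remaining claims in part 2. In part 3, the upper bound on the efficiency follows from Lemma 6.2(ii) and the last claim of Lemma 6.5. ∎

## 7 Conclusions and Limitations

A one-layer transformer trained only to predict labels learns to use its chain of thought for masking. With enough steps it approaches the optimal weighted nearest neighbor rule, and the value of its reasoning can be stated exactly in terms of in-context examples.

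The analysis uses the population loss, a frozen value matrix and one frozen attention entry. The direct benchmark also has a frozen value matrix and one head. The limit $N\to\infty$ is taken first, and we give no explicit bounds on $N_0$ or $T_0$. Optimality holds among local averaging rules; signed or label-dependent weights can do better on some priors. Finally, because nonparametric rates are slow, the exponential saving in examples corresponds to a bounded ratio of risks at equal $N$. This ratio tends to $e^2/4$ as $d\to\infty$.

## Appendix A. Proof of Proposition 3.2

Define
$$\phi_l(r)=1-P_l(1-r),\qquad \sigma^2(r)=1-\sum_l\omega_lP_l(1-r)^2,$$
$$\psi(r)=\frac1A\sum_l\omega_l\lambda_l\phi_l(r),\qquad\psi_\infty=\frac1A\sum_l\omega_l\lambda_l>0 .$$
Since $|P_l|\le1$ and $|P_l'|\le\lambda_l$ on $[-1,1]$, we have $0\le\phi_l(r)\le\lambda_lr$. Also $\phi_1(r)=r$. Hence $\psi(r)\ge\omega_1r/A$. By dominated convergence, $\psi(r)/r\to1$ and $\sigma^2(r)\to\sigma^2$ as $r\to0$.

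**Lemma A.1.** For a local averaging rule, put $w_0=1-\sum_{i\ge1}w_i$ and $\mathbf w=(w_1,\dots,w_N)$. Then
$$R\ge\mathbb E\Big[A\Big(w_0\psi_\infty+\sum_{i\ge1}w_i\psi(r_i)\Big)^2+\sigma^2\|\mathbf w\|^2\Big]. \tag{4}$$
This also holds conditionally on $\mathbf x_q$. If the weights depend only on $r_1,\dots,r_N$, then
$$R=\mathbb E\Big[\sum_l\omega_l\Big(w_0+\sum_{i\ge1}w_i\phi_l(r_i)\Big)^2+\sum_{i\ge1}w_i^2\sigma^2(r_i)\Big]. \tag{5}$$

*Proof.* Given the inputs and weights, expanding the square shows that the risk is
$$\sigma^2\|\mathbf w\|^2+\sum_l\omega_l\Big[\Big(w_0+\sum_{i\ge1}w_i\phi_l(r_i)\Big)^2+\mathbf w^\top\mathbf S_l\mathbf w\Big],$$
where $(\mathbf S_l)_{ii'}=P_l(\mathbf x_i^\top\mathbf x_{i'})-P_l(1-r_i)P_l(1-r_{i'})$. The matrix $\mathbf S_l$ is a Schur complement of a Gram matrix, so it is positive semidefinite. Dropping it and applying Cauchy–Schwarz to the sum over $l$ gives (4).

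Given the distances, the directions of the inputs around $\mathbf x_q$ are independent and uniform. By the Gegenbauer product formula, the off-diagonal entries of $\mathbf S_l$ have conditional mean zero. This gives (5). ∎

*Proof of Proposition 3.2.* Direct integration gives
$$\int g_*\,d\nu=1,\qquad\int\rho g_*\,d\nu=M_*,\qquad V_*:=\int g_*^2\,d\nu=M_*(\theta-M_*).$$
Thus $F_{\rm opt}=M_*^2+V_*$, $\ 2M_*^2=sV_*$, and $k\,\mathbb E\|\mathbf w^*\|^2\to V_*=2F_{\rm opt}/(s+2)$.

Put $\rho_i=r_i/h$. The properties of $\psi$ give $\psi(h\rho)/h\ge\min(\rho,\theta)-o(1)$ uniformly in $\rho$. Also $\psi_\infty/h\ge\theta$ for large $N$. Therefore
$$B:=\frac1h\Big(w_0\psi_\infty+\sum_{i\ge1}w_i\psi(r_i)\Big)\ge\theta-\sum_{i\ge1}w_i(\theta-\rho_i)_+-o(1).$$
Using $B^2\ge2M_*B-M_*^2$ in (4), we get
$$\mathcal R\ge2M_*\theta-M_*^2+k\,\mathbb E\big[\|\mathbf w\|^2-2\mathbf w^\top\mathbf w^*\big]-o(1)=F_{\rm opt}+k\,\mathbb E\|\mathbf w-\mathbf w^*\|^2-o(1).$$

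The $K$-NN weights are a step function of $\rho_i$ with one jump. They are therefore constant on one of the intervals $I=(0,\theta/2)$ and $I=(\theta/2,\theta)$. Hence
$$k\|\mathbf w-\mathbf w^*\|^2\ge\min_I\min_{z\in\mathbb R}\frac1k\sum_{\rho_i\in I}(g_*(\rho_i)-z)^2 .$$
By the law of large numbers, the right side converges in probability to a positive constant $\delta_d$. ∎

## Appendix B. Proof of Proposition 3.3

The upper bound is Lemma 6.2(ii) with $T=1$ at $(a_{\rm dir},0)$. For the lower bound, take a sequence of matrices with $R=O(h^2)$. Fix a query and positional encodings whose conditional risk is at most the average. It suffices to bound this conditional risk, which we again call $R$. The logit of example $i$ has the form $\boldsymbol\xi^\top\mathbf x_i+\tau y_i+b_i$, and the query has logit $b_0$. Here $\boldsymbol\xi$, $\tau$ and the $b_i$ are deterministic.

**Step 1: labels in the logits do not help.** Put $u=\tanh\tau$ and
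$$w_i=\frac{e^{\boldsymbol\xi^\top\mathbf x_i+b_i}}{e^{b_0}/\cosh\tau+\sum_{i'\ge1}e^{\boldsymbol\xi^\top\mathbf x_{i'}+b_{i'}}},\qquad m=\sum_{i\ge1}w_i,\qquad Y=\sum_{i\ge1}w_iy_i .$$
Since $e^{\tau y}=(1+uy)\cosh\tau$ for $y=\pm1$,
$$\hat y=\frac{Y+um}{1+uY}=Y-uYU+U,\qquad U:=\frac{u(m-Y^2)}{1-u^2Y^2}.$$
Negating $f$ and all labels preserves their law, negates $Y$ and fixes $U$. Thus
$$R=\mathbb E(Y-f(\mathbf x_q)-uYU)^2+\mathbb EU^2 .$$
Let $R_0$ be the risk of the local averaging rule $Y$. By Cauchy–Schwarz, $R_0\le(1+u^2)R=O(h^2)$. Hence $Y-f(\mathbf x_q)\to0$ in $L^2$, and (4) gives $m\to1$ in $L^2$. It follows that
$$R\ge\mathbb EU^2\ge u^2\big(\mathbb E[m-Y^2]\big)^2=u^2(\sigma^2+o(1))^2 .$$
So $u\to0$ and $R\ge(1-o(1))R_0$.

**Step 2: positions do not help.** In the rest of this proof, integrals are with respect to the uniform probability measure on the sphere. As a function of $\mathbf x_i=\mathbf x$, the weight $w_i$ is
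$$\varphi_i(\mathbf x)=(1+L_ie^{-\boldsymbol\xi^\top\mathbf x})^{-1},$$
where $L_i>0$ depends only on the other inputs. Every function $\varphi$ of this form satisfies
$$\int\varphi^2\ge C^{-1}(\max\varphi)\int\varphi. \tag{6}$$
This is trivial if $\boldsymbol\xi=\mathbf 0$. Otherwise $\varphi$ is a decreasing log-concave function of $r=1-\boldsymbol\xi^\top\mathbf x/\|\boldsymbol\xi\|$, so $\varphi(r/2)^2\ge\varphi(0)\varphi(r)$. The doubling bound $\mathbb P(r\le2z)\le C\,\mathbb P(r\le z)$ gives $\int\varphi(r/2)^2\le C\int\varphi(r)^2$, and (6) follows.

By (4), $\mathbb E\|\mathbf w\|^2=O(h^2)$. So (6) yields
$$\sum_i\mathbb E\Big[\mathbf 1\{\max\varphi_i\ge h\}\int\varphi_i\Big]=O(h).$$
Let $q$ be the probability density proportional to $e^{\boldsymbol\xi^\top\mathbf x}$. We have $\varphi_i=(1-\varphi_i)e^{\boldsymbol\xi^\top\mathbf x}/L_i$, so $\max\varphi_i<h$ implies $\varphi_i\ge(1-h)\,q\int\varphi_i$. Since $\mathbb Em\to1$, we conclude that $\sum_i\mathbb E\varphi_i\ge(1-o(1))q$ everywhere. Jensen's inequality in (4) now gives
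$$R_0\ge(1-o(1))\Big[A\Big(\int\psi(1-\mathbf x^\top\mathbf x_q)\,q\Big)^2+\frac{\sigma^2}N\int q^2\Big].$$

**Step 3: optimizing the kernel.** Replace $\psi$ by its nondecreasing minorant $\psi_-(r)=\inf_{r'\ge r}\psi(r')$. It also satisfies $\psi_-(r)\ge\omega_1r/A$ and $\psi_-(r)/r\to1$. By the rearrangement inequality, among vectors of norm $\alpha=\|\boldsymbol\xi\|$, the first integral is smallest at $\boldsymbol\xi=\alpha\mathbf x_q$. Thus $R_0\to0$ forces $\alpha\to\infty$. By Laplace's method, the two integrals are then asymptotic to $s/\alpha$ and $(\alpha/2)^s/\kappa$. With $a=\alpha h$,
$$kR_0/\sigma^2\ge(1-o(1))\big(s^2/a^2+(a/2)^s\big)\ge(1-o(1))F_{\rm dir}.\qquad∎$$

## Appendix C. Reduction and the Large-Context Limit

### C.1 Proof of Lemma 6.1

We follow Wu and Cao (2026). Let $\mathbf G=\mathrm{diag}(\mathbf O,\pm1,\mathbf S)$, where $\mathbf O$ is orthogonal and $\mathbf S$ is a signed permutation. It commutes with $\mathbf V$. Replacing $(\mathbf Z^{(0)},\mathbf W)$ by $(\mathbf G\mathbf Z^{(0)},\mathbf G\mathbf W\mathbf G^\top)$ therefore multiplies every generated token by $\mathbf G$. The pair $(\mathbf G\mathbf Z^{(0)},\pm y_q)$ has the same law as $(\mathbf Z^{(0)},y_q)$. Hence $\mathcal L(\mathbf G\mathbf W\mathbf G^\top)=\mathcal L(\mathbf W)$.

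Consequently, if $\mathbf W$ commutes with all such $\mathbf G$, then so does $\nabla\mathcal L(\mathbf W)$. Coordinate sign flips and swaps show that these commuting matrices are exactly $\mathrm{diag}(\alpha\mathbf I_d,\gamma,\beta\mathbf I_{N+1})$. The entry $\gamma$ is held at zero. By the chain rule, the other diagonal entries of the gradient are $\partial_\alpha R/d$ and $\partial_\beta R/(N+1)$. ∎

### C.2 The exact rollout

For a scale $\ell\in[h,1]$, put
$$n=\kappa N\ell^s,\quad\rho_i=\frac{r_i}\ell,\quad\mu=\frac1n\sum_i\delta_{\rho_i},\quad a=\alpha\ell,\quad c=-\frac\beta n,\quad\iota=e^\beta,\quad\zeta=\frac1n .$$
For $\ell=h$, this agrees with (1). By induction, the generated tokens have the form
$$\mathbf q^{(j)}=\Big[\mathbf x_q;\ \ \zeta\sum_i\tilde g_j(\rho_i)y_i;\ \ (1+\zeta b_j)\mathbf p_{N+1}+\zeta\sum_i\tilde g_j(\rho_i)\mathbf p_i\Big],$$
with $\tilde g_0=0$ and $b_0=0$. Indeed, after subtracting $\alpha$ from all logits at step $j$, example $i$ has exponentiated logit $e^{-a\rho_i-c\tilde g_j(\rho_i)}$. The token $\mathbf q^{(j')}$, for $j'\le j$, has exponentiated logit $\iota e_{j'j}$, where
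$$e_{j'j}=\exp\Big(-c\Big[b_{j'}+b_j+\zeta b_{j'}b_j+\int\tilde g_{j'}\tilde g_j\,d\mu\Big]\Big).$$
The recursion is therefore
$$\begin{aligned}
Z_j&=\int e^{-a\rho-c\tilde g_j}\,d\mu+\zeta\iota\sum_{j'\le j}e_{j'j},\\
\tilde g_{j+1}&=\tilde g_j+\frac1{TZ_j}\Big(e^{-a\rho-c\tilde g_j}+\zeta\iota\sum_{j'\le j}e_{j'j}\tilde g_{j'}\Big),\\
b_{j+1}&=b_j+\frac\iota{TZ_j}\sum_{j'\le j}e_{j'j}(1+\zeta b_{j'}).
\end{aligned}\tag{7}$$
Inductively, each step adds between $0$ and $1/T$ to $\int\tilde g_j\,d\mu$. So the weights $w_i=\zeta\tilde g_T(\rho_i)$ define a local averaging rule that depends only on the distances. Its missing mass is
$$w_0=\zeta\Delta,\qquad\Delta=\iota\sum_{j<T}\sum_{j'\le j}\frac{e_{j'j}}{TZ_j}\Big(1-\int\tilde g_{j'}\,d\mu\Big)\ge0 .$$

**Regularity.** Let $\mathcal M$ be the set of measures on $[0,\infty)$ with $\mu([0,1])\ge1/C_0$ and $\mu([0,x))\le C_0x^s$ for all $x\ge1$. It is compact in the vague topology. Treat $(a,c,\iota,\zeta)$ in (7) as independent parameters, ranging over a compact set with $a>0$ and $\iota,\zeta\ge0$. Let $\partial$ be any derivative of order $0$, $1$ or $2$ in these parameters. For $\mu\in\mathcal M$:

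- $Z_j\ge1/C$ and $|\partial\tilde g_j(\rho)|\le Ce^{-a\rho/2}$;
- $\partial Z_j$, $\partial b_j$, $\partial e_{j'j}$, $\partial\Delta$ and $\partial\tilde g_j(\rho)$ are bounded and jointly continuous in $\mu$, $\rho$ and the parameters.

Both claims follow by induction on $j$. Boundedness of $\tilde g_j$ and the mass of $[0,1]$ give the lower bound on $Z_j$. Each term of $\partial\tilde g_{j+1}$ is a bounded factor times a derivative of $e^{-a\rho}$ or of an earlier $\tilde g_{j'}$. Finally, integrals of continuous functions with a common exponential bound depend continuously on $\mu\in\mathcal M$. When $\ell=1$, the measures are supported on $[0,2]$, and the same argument also allows $a=0$.

At $\zeta=0$, the recursion for $\tilde g_j$ is (2) with $\mu$ in place of $\nu$, and it does not involve $\iota$. The bound on $\partial_\zeta\partial_\iota\tilde g_T$ therefore gives
$$|\partial_\iota\tilde g_T(\rho)|\le C\zeta e^{-a\rho/2}. \tag{8}$$

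**The exceptional event.** The count $n\mu([0,x])$ is binomial with mean at most $Cnx^s$, and with mean at least $n/C$ when $x=1$. Chernoff bounds at $x=1,2,4,\dots$ give $\mathbb P(\mu\notin\mathcal M)\le Ce^{-k/C}$ for a suitable $C_0$.

On every input, the tokens are bounded and softmax has bounded derivatives. By the chain rule over $T$ steps, the integrand in (5) and its first two derivatives in $(\alpha,\beta)$ are bounded by a polynomial in $N$ and $|\beta|$. We only use $|\beta|=O(k)$. The event $\mu\notin\mathcal M$ thus contributes less than any power of $1/N$, and we omit it below.

### C.3 Proof of Lemma 6.2

By (5), $R=A\ell^2\Lambda(a,c,\iota)$, where $\Lambda$ is the expectation, on the event $\mu\in\mathcal M$, of
$$\frac1A\sum_l\omega_l\Big(\frac\Delta{n\ell}+\int\tilde g_T\frac{\phi_l(\ell\rho)}\ell\,d\mu\Big)^2+\Big(\frac h\ell\Big)^{s+2}\int\tilde g_T^2\,\frac{\sigma^2(\ell\rho)}{\sigma^2}\,d\mu. \tag{9}$$
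Here $n\ell\ge kh\to\infty$, $\ \phi_l(\ell\rho)/\ell\le\lambda_l\rho$, and $\sum_l\omega_l(1+\lambda_l)^2<\infty$. So the derivatives of $\Lambda$ of order at most two are bounded. The chain rule reads
$$\partial_\alpha=\ell\,\partial_a,\qquad\partial_\beta=-n^{-1}\partial_c+\iota\,\partial_\iota .$$
For $\beta\le1$, the first and second derivatives of $R$ in $(\alpha,\beta)$ are therefore $O(\ell^2)$.

Suppose that $\ell\to0$ and $(h/\ell)^{s+2}\to\tau\in[0,1]$. Then $\mu\to\nu$ vaguely in probability, and $\phi_l(\ell\rho)/\ell\to\lambda_l\rho$ locally uniformly. By regularity and dominated convergence,
$$\Lambda\to M^2+\tau V, \tag{10}$$
together with the first derivatives in $a$ and $c$, uniformly on compact parameter sets.

*Part (i).* It suffices to verify the bounds along a subsequence of an arbitrary admissible sequence $(\alpha_N,\beta_N)$. Note that $c\to0$.

If $\alpha_N\to\infty$, take $\ell=a_0/\alpha_N$. By (10), along a subsequence,
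$$\frac{\partial_\alpha R}{A\ell^3}\to-\frac{2s^2}{a_0^3}+\tau s2^{-s}a_0^{s-1}.$$
This limit is negative because $a_0<a_{\rm dir}$ and $\tau\le1$.

If $\alpha_N$ is bounded, take $\ell=1$. The same convergence argument shows that $R$ and $\partial_\alpha R$ converge locally uniformly to $\sum_l\omega_l(1-m_l(\alpha))^2$ and its derivative. Here $m_l(\alpha)$ is the mean of $P_l(\mathbf x^\top\mathbf x_q)$ under the density proportional to $e^{\alpha\mathbf x^\top\mathbf x_q}$. Gegenbauer's formula expresses it through modified Bessel functions:
$$m_l(\alpha)=\prod_{i=0}^{l-1}\frac{I_{d/2+i}(\alpha)}{I_{d/2+i-1}(\alpha)}.$$
The $i$th factor is the mean of $\mathbf x^\top\mathbf x_q$ under the same density in dimension $d+2i$. It lies in $[0,1)$, and its derivative is a positive variance. Since $\omega_1>0$, the limit of $\partial_\alpha R$ is negative for every $\alpha\ge0$.

In both cases, the remaining bounds follow from the estimate $O(\ell^2)$.

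*Part (ii).* Take $\ell=h$, so that $\mathcal R=\Lambda(a,c,e^{-ck})$. Only the claim about
$$\partial_c\mathcal R=\partial_c\Lambda-ke^{-ck}\,\partial_\iota\Lambda$$
remains to be proved. By (8) and (9), $|\partial_\iota\Lambda|\le C/(kh)$. This gives the lower bound.

At $c=\zeta=0$, we have $e_{j'j}=1$ and $\int\tilde g_{j'}\,d\mu=j'/T$, so $\Delta$ is a positive multiple of $\iota$. By compactness, there is $c_0>0$ such that $\partial_\iota\Delta\ge1/C$ when $|c|\le c_0$ and $N$ is large. Every bracket in (9) is nonnegative. Keeping the positive contribution of $l=1$ and using (8) for the errors gives
$$\partial_\iota\Lambda\ge\frac{M-o(1)}{Ckh}-\frac Ck\ge0\qquad(|c|\le c_0).$$
For $c\ge c_0$, we have $ke^{-ck}=o(1)$. The upper bound follows in both ranges. ∎

### C.4 Proof of Corollary 5.2

The test density is bounded above and below. So with $\ell=h$ and a larger $C_0$, we again have $\mathbb P(\mu\notin\mathcal M)\le Ce^{-k/C}$. The trained $(a,c)$ lies in a compact set. On the event $\mu\in\mathcal M$, regularity gives
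$$w_0=O(1/k),\qquad\sum_{i\ge1}w_ir_i=O(h),\qquad\|\mathbf w\|^2=O(1/k).$$
Given the distances, the examples are independent, and the direction of $\mathbf x_i$ around $\mathbf x_q$ has density $1+O(\sqrt{r_i})$. Taylor expansion gives $\mathbb E[y_i\mid r_i]=f(\mathbf x_q)+O(r_i)$. The conditional bias is thus $O(h)$, and the conditional variance is $O(1/k)$. ∎

## Appendix D. Proof of Lemma 6.4

**Step 1: sharpening.** By (C1), we can choose $a_0\in(a_1,a_{\rm dir})$ such that $F_T(a_0,0)$ is smaller than the minimum of $F_T$ on the two sides. While $0\le\alpha\le a_0/h$ and $|\beta|\le1$, Lemma 6.2(i) gives
$$C^{-1}h^3\le\alpha^{(t+1)}-\alpha^{(t)}\le C,\qquad|\beta^{(t+1)}-\beta^{(t)}|\le\frac C{Nh}\big(\alpha^{(t+1)}-\alpha^{(t)}\big).$$
Hence $|\beta|\le C/(Nh^2)=o(1)$ throughout this phase. After $O(h^{-4})=O(k^2)$ iterations, we reach $a=a_0+o(1)$ and $|c|=o(1/k)$.

**Step 2: learning to mask.** In the coordinates $(a,c)$, Lemma 6.1 is gradient descent on $\mathcal R$ with step sizes
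$$\eta_a=\frac{\eta\sigma^2h^2}{dk},\qquad\eta_c=\frac{\eta\sigma^2}{(N+1)k^3},\qquad\frac{\eta_c}{\eta_a}=O\Big(\frac1{Nk}\Big).$$
On a compact set with $c\ge-1/(2k)$, Lemma 6.2(ii) shows that one step changes $a$ by $o(1)$ and $c$ by $O(\eta_c/h)=o(1/k)$. Its Hessian bound gives the descent inequality
$$\mathcal R^{(t)}-\mathcal R^{(t+1)}\ge\tfrac12\eta_a(\partial_a\mathcal R)^2+\tfrac12\eta_c(\partial_c\mathcal R)^2. \tag{11}$$

We may assume $\Phi+2\varepsilon<F_{\rm dir}$. By (C2), (C3) and compactness, there is $\delta>0$ with the following property on $[a_1,a_2]\times[-\delta,\bar c]$. If $|\partial_aF_T|\le2\delta$, then $\partial_cF_T\le-2\delta$. If in addition $c\ge\bar c-\delta$, then $F_T\le\Phi+\varepsilon/2$.

Follow the iterates until they leave $[a_1,a_2]\times[-1/(2k),\bar c]$. By (11) and the choice of $a_0$, they cannot leave through a side. Call a step *steep* if $|\partial_a\mathcal R|\ge\delta$, and *flat* otherwise.

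By (11), there are $O(1/\eta_a)$ steep steps. Together they move $c$ by at most
$$O\Big(\frac{\eta_c}{\eta_ah}\Big)=O\Big(\frac1{Nkh}\Big)=o(1/k).$$
By Lemma 6.2(ii), each flat step increases $c$ by at least $\delta\eta_c$. So the iterates cannot leave through the bottom, and they leave through the top within $O(1/\eta_c)=O(Nk^3)$ steps. The last flat step starts at $c\ge\bar c-o(1)$. At that iterate, $F_T\le\Phi+\varepsilon/2$ and $\mathcal R\le\Phi+\varepsilon$.

**Step 3: staying there.** Rescaling $\rho$ in (2) gives
$$M(a,c)=\bar M(\chi)/a,\qquad V(a,c)=a^s\bar V(\chi),\qquad\chi=ca^s, \tag{12}$$
where $\bar M(\chi)=M(1,\chi)$ and $\bar V(\chi)=V(1,\chi)$. The first step of (2) alone gives $\bar M\ge s/T$ and $\bar V\ge2^{-s}/T^2$. The second step has density proportional to $\exp(-\rho-\chi e^{-\rho}/T)$. Its mass on any bounded interval vanishes as $\chi\to\infty$, so $\bar M(\chi)\to\infty$.

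It follows that $\Sigma=\{a>0,\ c\ge0:\ F_T\le\Phi+2\varepsilon\}$ is compact. It avoids $c=0$, where $F_T\ge F_{\rm dir}$. Suppose an iterate lies in $\Sigma$ and has $\mathcal R\le\Phi+\varepsilon$. The next iterate is within $o(1)$ of $\Sigma$ and has $\mathcal R\le\Phi+\varepsilon$ by (11). By Lemma 6.2(ii), it also lies in $\Sigma$. Induction completes the proof. ∎

## Appendix E. Proof of Lemma 6.5

### E.1 Any number of steps

Put $\varpi=(T-1)/(2T)>0$. Differentiating (2) at $a=1$ and $\chi=0$ gives $\partial_\chi g_T=-\varpi e^{-\rho}(e^{-\rho}-2^{-s})$. Hence
$$\bar M'(0)=\varpi s2^{-s-1},\qquad\bar V'(0)=-2\varpi(3^{-s}-4^{-s}).$$
The only zero of $\partial_aF_T(\cdot,0)$ is $a_{\rm dir}$. There $2M^2=sV$, so
$$\partial_cF_T=a^sV\Big(s\frac{\bar M'}{\bar M}+\frac{\bar V'}{\bar V}\Big)=-2^{1-s}\varpi a^sV\Big[\Big(\frac43\Big)^s-1-\frac s4\Big]<0. \tag{13}$$
The sign follows from $\log(4/3)>1/4$.

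Choose a small box around $(a_{\rm dir},0)$ on which $\partial_cF_T<0$ and $\partial_a^2F_T>0$. Decrease its height $\bar c$ until (C1) holds. A zero of $\partial_aF_T$ on the top side minimizes $F_T$ on that side. So (C3) holds with $\Phi=F_T(a_{\rm dir},\bar c)<F_{\rm dir}$. This proves part 1. Together with Proposition 3.2 and Lemma 6.2(ii), it also shows that $F_{\rm opt}<F_{\rm dir}$. ∎

### E.2 Many steps

**Step 1: the limit profile.** By (12), we may take $a=1$ and $c=\chi$. Then (2) is Euler's method on $0\le\tau\le1$ for
$$\partial_\tau g=e^{-\rho-\chi g}\Big/\int e^{-\rho-\chi g}\,d\nu .$$
For $\chi>0$, this equation makes $\partial_\tau e^{\chi g}$ proportional to $e^{-\rho}$. Its solution is $g=\chi^{-1}\log(1+\chi z e^{-\rho})$, with $z=z(\tau)$ chosen so that $\int g\,d\nu=\tau$. For $\chi=0$, the solution is $\tau e^{-\rho}$.

Consider the Banach space of continuous functions with norm $\sup_\rho e^\rho|g(\rho)|$. On this space the vector field is smooth in $(g,\chi)$, with derivatives bounded on bounded sets. Euler's method therefore converges for the equation and for its variational equation in $\chi$, uniformly for bounded $\chi\ge0$. This proves (3). It also shows that $F_T\to F_\infty$ in $C^1$ on compact subsets of $\{a>0,\ c\ge0\}$.

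Conditions (C1)–(C3) persist under small $C^1$ perturbations, with an arbitrarily small increase of the level. It thus suffices to find channels for $F_\infty$ to levels arbitrarily close to $F_{\rm opt}$.

**Step 2: condition (C2).** For $c=0$, use (13) with $\varpi=1/2$. For $c>0$, write $g=g_\infty$ and $S=(1-e^{-cg})/c>0$. Along a direction $(\dot a,\dot c)$, differentiating (3) gives
$$\dot g=-\frac{\dot c}c\,g+S\,(\dot u-\dot a\rho),\qquad\int\dot g\,d\nu=0. \tag{14}$$
In the direction $(1,0)$, $\dot u$ is the $S$-weighted mean of $\rho$, so
$$\partial_aM=-\int S(\rho-\dot u)^2\,d\nu<0 .$$
There is therefore a direction $(\dot a,1)$ along which $\dot M=0$. We show that $\dot V<0$ in this direction.

By (14), $\dot g/S$ is an affine function of $\rho$ minus $c^{-1}\Psi(cg)$, where $\Psi(x)=x/(1-e^{-x})$. The function $\Psi$ is convex and strictly increasing, and $g$ is strictly convex. So $\dot g/S$ is strictly concave.

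Since $\int\dot g\,d\nu=\int\rho\dot g\,d\nu=0$, the function $\dot g$ changes sign at least twice. By concavity, its signs are $-,+,-$, with zeros $\rho_1<\rho_2$. Let $L$ be the affine function that agrees with $g$ at $\rho_1$ and $\rho_2$. Then $g-L$ has signs $+,-,+$, and
$$\dot V=2\int g\dot g\,d\nu=2\int(g-L)\dot g\,d\nu<0 .$$
At a point where $\partial_aF_\infty=0$, we conclude that $\partial_cF_\infty=2M\dot M+\dot V<0$. Thus (C2) holds on every box.

**Step 3: strong masking.** Take $a=1$ and $\chi\to\infty$, so that $u\to\infty$. Substitute $\rho=ux$. Then $\chi g/u\to(1-x)_+$ and $\chi S\to\mathbf 1\{x<1\}$ almost everywhere, and both are bounded by $Ce^{-x}$. Dominated convergence gives
$$\chi\sim\frac{u^{s+1}}{\Gamma(s+2)},\qquad\bar M\sim\frac{su}{s+2},\qquad\bar V\sim\frac{2\Gamma(s+2)}{(s+2)u^s}. \tag{15}$$
In particular, $\bar M^s\bar V\to M_*^sV_*$. By (14), $\chi\partial_\chi g=S/\!\int S\,d\nu-g$. The same limits therefore give
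$$m:=\frac{\chi\bar M'}{\bar M}\to\frac1{s+1},\qquad v:=\frac{\chi\bar V'}{\bar V}\to-\frac s{s+1}.$$
Since $a\partial_aM=(sm-1)M<0$, the function $\vartheta(\chi)=(1+v)/(1-sm)$ is continuous on $[0,\infty)$. It tends to $1$, so it is bounded.

**Step 4: conditions (C3) and (C1).** By (12), $\partial_aF_\infty=0$ is equivalent to $2M^2=s\vartheta V$, that is, to
$$s\,\vartheta(\chi)\,a^{s+2}=2\bar M(\chi)^2/\bar V(\chi).$$
The right side is bounded away from zero. So $a$ is bounded away from zero at all such points. As $\bar c\to\infty$, it follows that $\chi=\bar ca^s\to\infty$ uniformly over such points with $c=\bar c$. Hence $M^sV\to M_*^sV_*$ and $2M^2/(sV)\to1$. These two relations force $(M,V)\to(M_*,V_*)$, so $F_\infty\to F_{\rm opt}$. This gives (C3) for large $\bar c$.

Fix such a $\bar c$. By (15), $\bar M\ge1/C$ and $\bar V\ge C^{-1}(1+\chi)^{-s/(s+1)}$. So $F_\infty\to\infty$ as $a\to0$ or $a\to\infty$, uniformly in $c\in[0,\bar c]$. This gives (C1) and proves part 2.

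The last limit also shows that $F_\infty(\cdot,\bar c)$ has a minimizer, so $\inf F_\infty\le F_{\rm opt}$. The reverse inequality follows from Proposition 3.2 and Lemma 6.2(ii). This completes the proof of Theorem 4.1 as well. ∎

### E.3 High dimension

In this subsection $T$ is fixed, asymptotic notation refers to $s\to\infty$, and constants depend only on $T$.

Take $a=1$ and $c=\chi$ in (2). Let $\mathbb E_1$ and $\mathbb E_2$ denote expectation when $\rho$ has the Gamma law with shape $s$ and rate $1$ and $2$, respectively. Put
$$y=\chi e^{-\rho}/T,\qquad G_j=\chi g_j,\qquad z_j=1/\mathbb E_1e^{-G_j}\ge1 .$$
Then $G_0=0$, $\ G_1=y$, and
$$G_{j+1}=G_j+z_jye^{-G_j}. \tag{16}$$
With $H=T^{-1}\sum_{j<T}z_je^{-G_j}$, we have $g_T=e^{-\rho}H$. Hence
$$\bar M=\mathbb E_1[\rho H],\qquad\tilde V:=2^s\bar V=\mathbb E_2H^2 .$$
Regard $G_j$ as a function of $y$ and of the $z_i$ with $i<j$. By (16),
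$$\partial_yG_{j+1}=(1-z_jye^{-G_j})\,\partial_yG_j+z_je^{-G_j}. \tag{17}$$

**Step 1: estimates for $0<\chi\le e^{0.6s}$.** Under $\mathbb E_1$, the event $\rho<0.8s$ has exponentially small probability. Off this event, $y\le e^{-0.2s}$. Since $G_j\le y\sum_{i<j}z_i$, induction gives $z_j=1+O(e^{-s/C})\le2$. It follows that $1/T\le H\le2$ and $\bar M=s+o(1)$.

For $j\ge1$ we have $G_j\ge y$, so $z_jye^{-G_j}\le2/e<1$. Then (16) and (17) give
$$y\le G_j\le y+T,\qquad C^{-1}\le\partial_yG_j\le C,\qquad0\le\partial_{z_i}G_j\le y .$$
Write $D=\chi\,d/d\chi$, so that $Dy=y$, and put
$$J_1=\mathbb E_1[ye^{-y}],\qquad J_2=\mathbb E_2[ye^{-y}],\qquad J'=\mathbb E_1[(s+\rho)ye^{-y}].$$
Differentiating $z_j$ gives $|Dz_j|\le CJ_1(1+\sum_{i<j}|Dz_i|)$, and so $|Dz_j|\le CJ_1$. Since $T\ge2$,
$$-Cye^{-y}-CJ_1\le DH\le-C^{-1}ye^{-y}+CJ_1. \tag{18}$$

We claim that $J'=o(J_2)$ uniformly in $\chi$. Changing measure,
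$$J'=\mathbb E_2\big[2^{-s}e^\rho(s+\rho)ye^{-y}\big].$$
The part with $\rho\le0.6s$ is at most $2s\,2^{-s}e^{0.6s}J_2$.

For $\rho>0.6s$, the rate-2 density has logarithmic derivative at most $-1/3$, and $e^\rho y=\chi/T$. This part is therefore at most $Cs2^{-s}\chi\,\mathbb P_2(I)$, where $I=[0.6s,0.6s+1]$. On $I$ we have $\chi e^{-0.6s}/C\le y\le1$, so $J_2\ge\chi e^{-0.6s}\,\mathbb P_2(I)/C$.

Altogether, $J'\le Cs\,2^{-s}e^{0.6s}J_2$. This proves the claim, since $\log2>0.6$. As $sJ_1\le J'$, (18) now gives
$$-CJ_2\le D\tilde V\le-J_2/C,\qquad D\bar M=o(J_2). \tag{19}$$

If also $\chi\ge e^{0.55s}$, then $y\to\infty$ in probability under $\mathbb E_2$, because $\rho/s\to1/2$. Hence, uniformly in this range,
$$\tilde V\to T^{-2},\qquad J_2\to0. \tag{20}$$

**Step 2: the channel.** Put $x=(a/a_{\rm dir})^s$ and $V_0=(a_{\rm dir}/2)^s$, so that $F_{\rm dir}/V_0=s/2+1$. Choose $L$ with $\log L>2$ and $L/T^2-\log L>2$. Consider the box
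$$1/L\le x\le L,\qquad0\le c\le\bar c:=e^{0.58s}a_{\rm dir}^{-s}.$$
For large $s$, we have $\chi\le e^{0.6s}$ on the box and $\chi\ge e^{0.55s}$ on its top side. By (12), uniformly on the box,
$$\frac{F_T}{V_0}=\frac s2\Big(\frac{\bar M}s\Big)^2x^{-2/s}+\tilde Vx=\frac s2-\log x+\tilde Vx+o(1).$$
Since $\tilde V\ge T^{-2}$, the choice of $L$ gives (C1). For $c>0$, (19) gives
$$c\,\partial_cF_T/V_0=(\bar M/s)x^{-2/s}D\bar M+xD\tilde V<0 .$$
Together with (13), this proves (C2). On the top side, (19) and (20) give
$$x\,\partial_xF_T/V_0=-1+x/T^2+o(1).$$
At any zero, $x=T^2+o(1)$, and hence
$$\frac{F_T}{F_{\rm dir}}=1-\frac{\log T^2+o(1)}{s/2+1}.$$
Since $s/2+1=(d+3)/4$, this proves (C3) with the stated level.

**Step 3: the matching bound.** We show that, for large $s$, $\bar M(\chi)\ge s$ for every $\chi\ge0$. The number $\bar M$ is the average of the means of the laws $Q_j=z_je^{-G_j}\mathbb P_1$, for $j<T$. The law $Q_0$ has mean $s$, so consider $j\ge1$.

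Suppose first that $z_i\le e$ for all $i<T$. By (17), $G_j$ is nondecreasing in $y$. Thus $e^{-G_j}$ is nondecreasing in $\rho$, and $Q_j$ has mean at least $s$.

Otherwise, let $i$ be the first index with $z_i>e$. Then $G_i\le eTy$, so $\mathbb E_1e^{-eTy}<1/e$. This forces $y\ge1/C$ at the median of $\mathbb P_1$, which is at least $s-1$. Thus $u:=\log(\chi/T)\ge s-C$. Put $b=(u-s)_+$ and $S_j=\sum_{i'<j}z_{i'}$.

We have $G_j\le1$ for $\rho\ge u+\log S_j$. The hazard rate of $\mathbb P_1$ is at most one, and $\mathbb P_1(\rho\ge s)\to1/2$. Hence $z_j\le Ce^bS_j$, and induction gives $\log z_j\le C(1+b)$. Since $G_j\ge y$, we also have $Q_j(\rho\le u-r)\le z_j\exp(-e^r)$ for $r\ge0$. Integrating the minimum of this bound and $1$ gives
$$\mathbb E_{Q_j}(u-\rho)_+\le C+\log(1+b).$$

If $b$ exceeds a large constant, this shows that the mean of $Q_j$ is at least $s$. If not, then $|u-s|\le C$, and $G_j\le1$ for $\rho\ge s+C$. In that case the central limit theorem gives
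$$\mathbb E_{Q_j}\rho-s\ge e^{-1}\,\mathbb E_1\big[(\rho-s)\mathbf 1\{\rho\ge s+C\}\big]-C\ge\sqrt s/C-C\ge0 .$$

So $\bar M\ge s$ in all cases. Combining this with $\bar V\ge2^{-s}/T^2$ yields
$$F_T(a,c)\ge\frac{s^2}{a^2}+\frac{(a/2)^s}{T^2}\ge T^{-4/(s+2)}F_{\rm dir}=T^{-8/(d+3)}F_{\rm dir}.\qquad∎$$

## References

- Anato, T., Sakai, M. and Imaizumi, M. (2026). Softmax transformers adaptively learn heterogeneous functions in in-context nonparametric regression. arXiv:2612.17155.
- Ching, M., Popescu, I., Smith, N., Ma, T., Underwood, W. G. and Samworth, R. J. (2026). Efficient and minimax optimal in-context nonparametric regression with transformers. arXiv:2601.15014.
- Collins, L., Parulekar, A., Mokhtari, A., Sanghavi, S. and Shakkottai, S. (2024). In-context learning with transformers: Softmax attention adapts to function Lipschitzness. *NeurIPS*.
- Epanechnikov, V. A. (1969). Non-parametric estimation of a multivariate probability density. *Theory of Probability and Its Applications* 14.
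- Feng, G., Zhang, B., Gu, Y., Ye, H., He, D. and Wang, L. (2023). Towards revealing the mystery behind chain of thought: A theoretical perspective. *NeurIPS*.
- Gatmiry, K., Saunshi, N., Reddi, S. J., Jegelka, S. and Kumar, S. (2024). Can looped transformers learn to implement multi-step gradient descent for in-context learning? *ICML*.
- Huang, J., Wang, Z. and Lee, J. D. (2025). Transformers learn to implement multi-step gradient descent with chain of thought. *ICLR*.
- Kim, J., Nakamaki, T. and Suzuki, T. (2024). Transformers are minimax optimal nonparametric in-context learners. *NeurIPS*.
- Li, Z., Cao, Y., Gao, C., He, Y., Liu, H., Klusowski, J. M., Fan, J. and Wang, M. (2024). One-layer transformer provably learns one-nearest neighbor in context. *NeurIPS*.
- Merrill, W. and Sabharwal, A. (2024). The expressive power of transformers with chain of thought. *ICLR*.
- Plötz, T. and Roth, S. (2018). Neural nearest neighbors networks. *NeurIPS*.
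- Ran-Milo, Y., Alexander, Y., Mendel, S. and Cohen, N. (2026). Outcome-based RL provably leads transformers to reason, but only with the right data. arXiv:2601.15158.
- Samworth, R. J. (2012). Optimal weighted nearest neighbour classifiers. *Annals of Statistics* 40.
- Santos, S., Gonçalves, N., McNamee, D. C., Treviso, M. and Martins, A. F. T. (2026). Sparse attention as compact kernel regression. arXiv:2601.22766.
- Schoenberg, I. J. (1942). Positive definite functions on spheres. *Duke Mathematical Journal* 9.
- See, A., Liu, P. J. and Manning, C. D. (2017). Get to the point: Summarization with pointer-generator networks. *ACL*.
- Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Annals of Statistics* 8.
- Takanami, K. and Pehlevan, C. (2026). An asymptotic theory of chain-of-thought in in-context learning. arXiv:2606.03217.
- Wu, L. and Cao, Y. (2026). One-layer transformers provably learn in-context K-nearest neighbor prediction with chain-of-thought. arXiv:2610.16798.
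- Xue, Y., Zhang, A., Huang, J., Sahai, A. and Mirzasoleiman, B. (2026). Beyond what seems necessary: Hidden gains from scaling training-time reasoning length under outcome supervision. arXiv:2602.00927.
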